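\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\ASN}{ASN}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}

\begin{document}

\title{On a Uniformly Tight Version of Wald's Bound\\ in Quantized Sequential Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal average sample number (ASN) of a sequential detector with an adaptive quantizer is studied. Fau{\ss}, Stein, and Poor bounded it from below by extending inequalities of Wald and Hoeffding. Both bounds can be too small by an arbitrarily large factor in the same problem. First, they are shown to be the endpoints of a one-parameter family of bounds based on a clipped Kullback--Leibler divergence. Second, the best bound in this family is shown to determine the minimal ASN up to a universal constant, for all distributions, families of quantizers, priors, and error probabilities. If both error probabilities are at most $0.05$, the constant is $3$, and it is $2$ when the ASN is minimized under a single hypothesis. Neither value can be lowered. Two examples demonstrate the gain over the earlier bounds and the sharpness of the constants.
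\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{equential} detectors save samples by stopping as soon as the data permit a reliable decision. Their average sample number (ASN) is usually estimated by means of Wald's inequality \cite{Wald}, which divides the information required for a decision by the information in one sample. Such estimates are particularly valuable when the samples pass through a coarse quantizer that can be readjusted during the test, since the optimal detector then solves a Bellman equation with a nonconvex inner minimization \cite{FSP}.

Fau{\ss}, Stein, and Poor \cite{FSP} extended Wald's inequality, which uses the Kullback--Leibler (KL) divergence, and an inequality of Hoeffding \cite{Hoeffding}, which uses the total variation (TV) distance, to adaptive quantizers. Neither bound has a guaranteed accuracy. The KL divergence can be dominated by rare outputs that carry far more evidence than the test needs, and the TV distance overrates frequent outputs that carry very little. If both kinds of output are available, both bounds fail.

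Matching upper and lower bounds are known mainly for fixed distributions and vanishing error probabilities. See \cite{Chernoff,Mei,NJ} for adaptive experiments and quantizers, and \cite{Keener,LiTan} for second-order results. These statements are not uniform in the distributions. Uniform results exist for tests with a fixed sample size. Pensia, Jog, and Loh \cite{PJL} determined this size up to constant factors when the error probabilities are small. Kazemi, Pensia, and Jog \cite{KPJ} reduced the factor to about four and allowed for interactive quantization. Truncating and restarting tests relates such results to the ASN, but at a further loss in the constants.

Two results are contributed here. The first is a lower bound on the ASN that is never smaller than those in \cite[Theorems~1 and~2]{FSP} and can exceed both by an arbitrary factor. The second is a matching upper bound. For error probabilities of at most $0.05$, the minimal ASN is at most three times the new bound, and the factor three is best possible. For arbitrary error probabilities the factor is below $6.33$. No assumptions on moments or supports are needed.

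Sec.~\ref{sec:problem} describes the model. Sec.~\ref{sec:profile} derives an identity that holds for every quantized sequential test and underlies all proofs. The bounds are stated and discussed in Sec.~\ref{sec:bounds}. Sec.~\ref{sec:examples} contains two examples, and Sec.~\ref{sec:conclusion} closing remarks.

\section{Problem Formulation}
\label{sec:problem}

The model is that of \cite{FSP}. The observations $X_1,X_2,\ldots$ are independent, with common distribution $P_i$ under the hypothesis $\Hcal_i$, $i\in\{0,1\}$. Each parameter $\theta\in\Theta$ specifies a measurable quantizer $\mathsf q_\theta$ with values in $\Kcal=\{1,\ldots,K\}$, whose output has distribution $Q_{i,\theta}$ under $\Hcal_i$. A parameter is called \emph{informative} if $Q_{0,\theta}\neq Q_{1,\theta}$. The only assumption on $\Theta$ is that it contains an informative parameter.

A test consists of quantization rules $\eta_n\colon\Kcal^n\to\Theta$ and of stopping and decision rules $\psi_n,\delta_n\colon\Kcal^n\to[0,1]$, $n\ge0$. Having seen $Y_1,\ldots,Y_n$, it stops with probability $\psi_n$, in which case it accepts $\Hcal_1$ with probability $\delta_n$. Otherwise it observes $Y_{n+1}=\mathsf q_{\eta_n}(X_{n+1})$. The stopping time $\tau$ must be almost surely finite under both hypotheses. Probability and expectation under $\Hcal_i$ are written $\Qbb_i$ and $E_i$. For a prior probability $\kappa\in[0,1]$ of $\Hcal_1$, the quantity of interest is
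\begin{equation}
 \ASN^*_{\kappa,\Theta}(\alpha,\beta)=\inf\bigl\{(1-\kappa)E_0[\tau]+\kappa E_1[\tau] \;:\; E_0[\delta_\tau]\le\alpha,\ E_1[1-\delta_\tau]\le\beta\bigr\}.
\end{equation}
For positive error costs $\bm\lambda=(\lambda_0,\lambda_1)$, the infimum of the ASN plus $\lambda_0E_0[\delta_\tau]+\lambda_1E_1[1-\delta_\tau]$ over all tests is denoted by $J^*_{\kappa,\Theta}(\bm\lambda)$.

No samples are needed if $\alpha+\beta\ge1$. Unless stated otherwise, it is therefore assumed that $\alpha,\beta>0$ and $\alpha+\beta<1$. We write
\begin{equation}
 \gamma=1-\alpha-\beta,\qquad a=\log\frac{1-\beta}{\alpha},\qquad b=\log\frac{1-\alpha}{\beta},\qquad
 S_n=\sum_{j=1}^n\log\frac{Q_{1,\eta_{j-1}}(Y_j)}{Q_{0,\eta_{j-1}}(Y_j)},
\end{equation}
with natural logarithms. The log-likelihood ratio $S_n$ may equal $-\infty$ under $\Hcal_0$ and $+\infty$ under $\Hcal_1$.

\section{Divergence Profile of a Quantized Sequential Test}
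\label{sec:profile}

In this section, the information collected by a test is described by a function instead of a single number. The \emph{profile} of two distributions $Q,Q'$ on a countable set is
\begin{equation}
 \varphi_{Q,Q'}(s)=\min\{1,e^{-s}\}-\sum_y\min\{Q(y),e^{-s}Q'(y)\}
 =\begin{cases}\sum_y\bigl(Q(y)-e^{-s}Q'(y)\bigr)^+,& s\le0,\\[2pt]
 e^{-s}\sum_y\bigl(Q'(y)-e^{s}Q(y)\bigr)^+,& s\ge0,\end{cases}
 \label{eq:profile}
\end{equation}
with the value zero at $s=+\infty$. Up to scaling, this is DeGroot's statistical information \cite{DeGroot} as a function of the prior log-odds. The profile of $(Q_{0,\theta},Q_{1,\theta})$ is denoted by $\varphi_\theta$. The profile of the Bernoulli pair $Q=(1-\alpha,\alpha)$, $Q'=(\beta,1-\beta)$ is
\begin{equation}
 G(s)=\bigl(\min\{1,e^{-s}\}-\alpha-\beta e^{-s}\bigr)^+ .
\end{equation}
It is supported on $[-b,a]$, and $G(0)=\gamma$. The next statement applies the telescoping argument of \cite{DeGroot} to every $s$.

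\begin{proposition}
\label{prop:identity}
Consider a test with error probabilities at most $\alpha$ and $\beta$, and let $F$ be the profile of the distributions of $(Y_1,\ldots,Y_\tau)$ under $\Hcal_0$ and $\Hcal_1$. For all $s\in\Rbb$,
\begin{equation}
 E_0\Biggl[\,\sum_{n=0}^{\tau-1}\varphi_{\eta_n}(s-S_n)\Biggr]=F(s)\ge G(s).
 \label{eq:identity}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $M_n=\min\{1,e^{S_n-s}\}$. Given the past up to time $n$, including the randomization, the mean of $M_{n+1}$ under $\Hcal_0$ is
\[
 \sum_k\min\{Q_{0,\eta_n}(k),e^{S_n-s}Q_{1,\eta_n}(k)\}=M_n-\varphi_{\eta_n}(s-S_n).
\]
Since $0\le M_n\le1$, optional stopping and monotone convergence show that the left-hand side of \eqref{eq:identity} equals
\begin{equation}
 \min\{1,e^{-s}\}-E_0\bigl[\min\{1,e^{S_\tau-s}\}\bigr],
 \label{eq:F}
\end{equation}
which is $F(s)$ by \eqref{eq:profile}. Finally, $F\ge0$ and $E_0[M_\tau]\le E_0[\delta_\tau]+e^{-s}E_0[(1-\delta_\tau)e^{S_\tau}]\le\alpha+\beta e^{-s}$.
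\end{IEEEproof}

The following properties and consequences are used throughout.
\begin{itemize}
\item By \eqref{eq:profile}, a profile $\varphi=\varphi_{Q,Q'}$ is continuous, it is nondecreasing on $(-\infty,0]$, and $e^s\varphi(s)$ is nonincreasing on $[0,\infty)$. Moreover,
\begin{equation}
 \varphi(0)=D_\TV(Q,Q'),\qquad 0\le\varphi(s)\le\varphi(0)\min\{1,e^{-s}\},\qquad \varphi_{Q',Q}(s)=e^{-s}\varphi(-s).
 \label{eq:shape}
\end{equation}

\item Termwise integration of \eqref{eq:profile} gives three instances of the known integral representation of $f$-divergences \cite{SV}:
\begin{equation}
 \int\varphi\,ds=D_\KL(Q\Vert Q'),\quad \int e^s\varphi\,ds=D_\KL(Q'\Vert Q),\quad
 \int e^{s/2}\varphi\,ds=2\sum_y\bigl(\sqrt{Q(y)}-\sqrt{Q'(y)}\bigr)^2 .
 \label{eq:integrals}
\end{equation}
Thus Wald's bound results from integrating \eqref{eq:identity} over the real line, and Hoeffding's bound from evaluating it at $s=0$.

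\item More generally, \eqref{eq:identity} can be integrated against any $\sigma$-finite measure $m$. Since $E_0[e^{S_n};\tau>n]\le\Qbb_1[\tau>n]$,
\begin{equation}
 \int\varphi_\theta(s-x)\,m(ds)\le1-\kappa+\kappa e^x\ \text{ for all }\theta\in\Theta,\ x\in\Rbb
 \quad\Longrightarrow\quad \ASN^*_{\kappa,\Theta}(\alpha,\beta)\ge\int G\,dm .
 \label{eq:weights}
\end{equation}
\end{itemize}

\section{Performance Bounds}
\label{sec:bounds}

For a divergence $D$, let $D(\alpha\Vert\beta)$ be its value at the Bernoulli pair above. Let $D^\Theta(Q_0\Vert Q_1)=\sup_{\theta}D(Q_{0,\theta}\Vert Q_{1,\theta})$, and define $D^\Theta(Q_1\Vert Q_0)$ accordingly. The lower bounds in \cite[Theorems~1 and~2]{FSP} are
\begin{equation}
 \ASN^\KL_{\kappa,\Theta}(\alpha,\beta)=(1-\kappa)\frac{D_\KL(\alpha\Vert\beta)}{D^\Theta_\KL(Q_0\Vert Q_1)}+\kappa\frac{D_\KL(\beta\Vert\alpha)}{D^\Theta_\KL(Q_1\Vert Q_0)},
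 \qquad
 \ASN^\TV_{\kappa,\Theta}(\alpha,\beta)=\frac{\gamma}{D^\Theta_\TV(Q_0,Q_1)} .
\end{equation}
The bounds in \cite{NJ} and the recent extension of Wald's inequality in \cite{DS} also rest on KL divergences. The slack in Wald's bound can be written exactly in terms of the law of the test itself \cite{Bal}, and for a fixed quantizer it can be estimated through second moments \cite{Lorden}. Neither approach gives a factor that is independent of the distributions.

The new bound uses the \emph{clipped KL divergence} of width $t>0$,
\begin{equation}
 D_t(Q\Vert Q')=\sup_{0\le h\le t}\Bigl\{\sum_y Q(y)h(y)-\log\sum_y Q'(y)e^{h(y)}\Bigr\}.
 \label{eq:Dt}
\end{equation}
This is the Donsker--Varadhan formula restricted to functions with values in $[0,t]$. The divergence itself is not new. It belongs to the family studied in \cite{Birrell}, and its maximizer is a clipped log-likelihood ratio of the kind introduced by Huber \cite{Huber}. Jacobsen et al.\ \cite{Jacobsen} use it to bound the ASN of differentially private tests, with $t$ as the privacy level. Here the tests are unrestricted and $t$ is a free parameter.

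For the Bernoulli pair, \eqref{eq:Dt} is a concave maximization in one variable, with the result
\begin{equation}
 D_t(\alpha\Vert\beta)=\begin{cases}(1-\alpha)t-\log(1-\beta+\beta e^t),& t\le a+b,\\ D_\KL(\alpha\Vert\beta)=(1-\alpha)b-\alpha a,& t\ge a+b.\end{cases}
 \label{eq:dt}
\end{equation}
The main results are as follows.

\begin{theorem}[Clipped Wald Bound]
\label{th:lower}
Let
\begin{equation}
 \ASN^\clip_{\kappa,\Theta}(\alpha,\beta)=(1-\kappa)\sup_{t>0}\frac{D_t(\alpha\Vert\beta)}{D_t^\Theta(Q_0\Vert Q_1)}+\kappa\sup_{t>0}\frac{D_t(\beta\Vert\alpha)}{D_t^\Theta(Q_1\Vert Q_0)} .
 \label{eq:clip}
\end{equation}
Then
\begin{equation}
 \ASN^*_{\kappa,\Theta}(\alpha,\beta)\ \ge\ \ASN^\clip_{\kappa,\Theta}(\alpha,\beta)\ \ge\ \max\bigl\{\ASN^\KL_{\kappa,\Theta}(\alpha,\beta),\,\ASN^\TV_{\kappa,\Theta}(\alpha,\beta)\bigr\}.
\end{equation}
\end{theorem}

\begin{theorem}[Uniform Tightness of the Clipped Wald Bound]
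\label{th:upper}
For all $P_0$, $P_1$, $K$, and $\Theta$,
\begin{equation}
 \ASN^*_{\kappa,\Theta}(\alpha,\beta)\le C\,\ASN^\clip_{\kappa,\Theta}(\alpha,\beta),
\end{equation}
where $C$ is given by
\[
\begin{array}{l|cc}
 & \kappa\in\{0,1\} & \kappa\in(0,1)\\ \hline
 \alpha,\beta\le0.05 & 2 & 3\\
 \alpha+\beta<1 & 2e/(e-1)<3.17 & 4e/(e-1)<6.33
\end{array}
\]
The first row remains valid if the two suprema in \eqref{eq:clip} are replaced by the values at $t=b$ and $t=a$, respectively. Its constants cannot be lowered, even for $K=2$ and $|\Theta|=2$. In addition, for all $t>0$,
\begin{equation}
 \ASN^*_{\kappa,\Theta}(\alpha,\beta)\le(1-\kappa)\frac{D_\KL(\alpha\Vert\beta)+\gamma(1+2t)}{D_t^\Theta(Q_0\Vert Q_1)}+\kappa\frac{D_\KL(\beta\Vert\alpha)+\gamma(1+2t)}{D_t^\Theta(Q_1\Vert Q_0)} .
 \label{eq:additive}
\end{equation}
\end{theorem}

The proofs are in Appendices~\ref{apx:lower} and~\ref{apx:upper}, except for the sharpness of the constants, which is shown in Sec.~\ref{sec:sharp}. The upper bounds come from a likelihood ratio test that, like Chernoff's procedure \cite{Chernoff}, assigns one quantizer to each hypothesis and always uses that of the more probable one. For $\alpha,\beta\le0.05$, the two quantizers are chosen to maximize $D_b(Q_{0,\theta}\Vert Q_{1,\theta})$ and $D_a(Q_{1,\theta}\Vert Q_{0,\theta})$. Hence two maximizations over $\Theta$, as many as Wald's bound requires, give a lower bound together with a test whose ASN is within a factor of three of it.

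If the problem is fixed and both maximal KL divergences are finite, then $\ASN^*/\ASN^\clip\to1$ as $\alpha,\beta\to0$. This follows from \eqref{eq:additive} with a large fixed $t$, because $D_t^\Theta\uparrow D_\KL^\Theta$. For such problems clipping may gain nothing over Wald's bound, but \eqref{eq:weights} can still improve on it. Abbreviate $D_0=D^\Theta_\KL(Q_0\Vert Q_1)$ and $D_1=D^\Theta_\KL(Q_1\Vert Q_0)$ for the moment, and let
\[
 \omega=\inf_{\theta\text{ informative}}\frac{1-(1-\kappa)D_\KL(Q_{0,\theta}\Vert Q_{1,\theta})/D_0-\kappa D_\KL(Q_{1,\theta}\Vert Q_{0,\theta})/D_1}{D_\TV(Q_{0,\theta},Q_{1,\theta})}.
\]
Let $m$ have the density $(1-\kappa)/D_0+\kappa e^s/D_1$ and an additional atom of mass $\omega$ at zero. By \eqref{eq:integrals}, the density leaves a slack of at least $\omega\varphi_\theta(0)\min\{1,e^x\}$ in \eqref{eq:weights}. By \eqref{eq:shape}, this covers the atom. Therefore $\ASN^*\ge\ASN^\KL+\gamma\omega$. The correction is positive if, for instance, $0<\kappa<1$, $\Theta$ is finite, and no quantizer maximizes both KL divergences.

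The passage from the ASN to the weighted cost in \cite[Theorem~3]{FSP} now gives a two-sided statement.

\begin{theorem}[Two-Sided Bayesian Bound]
\label{th:bayes}
Set $\ASN^\clip_{\kappa,\Theta}(\alpha,\beta)=0$ for $\alpha+\beta\ge1$, and let
\[
 J^\clip_{\kappa,\Theta}(\bm\lambda)=\inf_{\alpha,\beta>0}\bigl\{\ASN^\clip_{\kappa,\Theta}(\alpha,\beta)+\lambda_0\alpha+\lambda_1\beta\bigr\}.
\]
Then $J^\clip_{\kappa,\Theta}(\bm\lambda)\le J^*_{\kappa,\Theta}(\bm\lambda)\le6.33\,J^\clip_{\kappa,\Theta}(\bm\lambda)$ for all $\bm\lambda>0$. The lower bound is at least as large as the one obtained from $\ASN^\KL_{\kappa,\Theta}$ in \cite{FSP}.
\end{theorem}

The short proof is in Appendix~\ref{apx:bayes}.

\section{Examples}
\label{sec:examples}

Both examples use a single comparator, so that $K=2$ and the quantizer reports whether $X\le\theta$.

\subsection{Test for a Shift in Bounded Noise}

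Let $P_0$ have the triangular density $(1-|x|)^+$, with distribution function $\Phi$. Let $P_1$ be $P_0$ shifted by $\mu\in(0,1)$, and let $\Theta=[-1,2]$. The level $\theta=\mu-1$ has an output that is possible only under $\Hcal_0$, and the level $\theta=1$ has one that is possible only under $\Hcal_1$. The TV distance is largest at $\theta=\mu/2$. Hence, for every $\kappa$,
\[
 \ASN^\KL_{\kappa,\Theta}(\alpha,\beta)=0,\qquad \ASN^\TV_{\kappa,\Theta}(\alpha,\beta)=\frac{\gamma}{\mu-\mu^2/4}.
\]
Since $\Phi'=\sqrt{2\min\{\Phi,1-\Phi\}}$, the functions $\sqrt\Phi$ and $\sqrt{1-\Phi}$ have Lipschitz constant $1/\sqrt2$. By \eqref{eq:integrals}, $\int e^{s/2}\varphi_\theta\,ds\le2\mu^2$. Lemma~\ref{lm:window} in Appendix~\ref{apx:lower} then shows that $D_t^\Theta\le2e^{t/2}\mu^2$ in both directions. For $\alpha=\beta=0.05$, the choice $t=2$ yields
\[
 \ASN^\clip_{\kappa,\Theta}(0.05,0.05)\ge0.29/\mu^2 .
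\]
At $\mu=0.01$, Wald's bound is zero, Hoeffding's bound is below $91$, and the clipped bound is at least $2900$. The gain is unbounded as $\mu\to0$. It does not depend on the KL divergences being infinite: mixing the noise with a Gaussian of small weight makes them finite, while changing the two earlier bounds and the clipped bound at $t=2$ arbitrarily little.

\subsection{Test with Rare, Almost Decisive Outputs}
\label{sec:sharp}

In this example, one rare output falls just short of settling the test. Let $N\ge3$, $L=N^2$, and $\alpha=\beta=e^{-L-2N}$. Under $P_0$, let $X=-1$ with probability $1/N$, $X=1$ with probability $e^{-L}/N$, and $X=0$ otherwise. Let $P_1$ be the mirror image of $P_0$, and let $\Theta=\{-\frac12,\frac12\}$. All limits refer to $N\to\infty$.

The profile $\varphi_{-1/2}$ equals $(1-e^{-L-s})/N$ on $[-L,0]$ and vanishes outside $[-L,2/N]$. The other profile is $\varphi_{1/2}(s)=e^{-s}\varphi_{-1/2}(-s)$. Both are at most $1/N$. Lemma~\ref{lm:window} and the monotonicity of $\varphi_{-1/2}$ on $[-L,0]$ give $D^\Theta_t\ge\min\{t,L\}(1-1/L)/N$, which by symmetry holds in both directions. Since $D_t(\alpha\Vert\beta)\le\min\{t,L+2N\}$, for every $\kappa$,
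\begin{equation}
 \ASN^\clip_{\kappa,\Theta}(\alpha,\beta)\le N\,\frac{L+2N}{L-1}=(1+o(1))N .
 \label{eq:ex}
\end{equation}

Let $\Delta_y$ be the unit mass at $y$, and let $\mathcal Y=\{N,N+L+1\}$. For $y\in\mathcal Y$ we have $G(-y)=e^yG(y)=1-\alpha-\alpha e^y\to1$.

For $\kappa=0$, take $m=N\sum_{y\in\mathcal Y}\Delta_{-y}$. The support of a shifted profile is shorter than $L+1$ and so contains at most one atom. Hence \eqref{eq:weights} applies, and $\ASN^*_{0,\Theta}\ge(2-o(1))N$. The case $\kappa=1$ is symmetric.

For $\kappa=\frac12$, take
\[
 m(ds)=\frac N2\Bigl[\,\sum_{y\in\mathcal Y}\bigl(\Delta_{-y}+e^y\Delta_y\bigr)(ds)+\min\{1,e^s\}\mathbf 1\{|s|\le N\}\,ds\Bigr],
\]
so that $\int G\,dm=\frac N2(4+2-o(1))$. Put $x'=x+2/N$. The interval $[x-L,x']$ contains at most one negative atom. If $x'<N$, it contains no positive atom, and the density in brackets contributes at most $e^{x'}$. If $x'\ge N$, it contains at most one positive atom, which contributes at most $e^{x'}$, and the density contributes at most $1+N\le(1+N)e^{-N}e^{x'}$. Therefore, uniformly in $x$,
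\[
 \int\varphi_{-1/2}(s-x)\,m(ds)\le\frac{m([x-L,x'])}{N}\le(1+o(1))\,\frac{1+e^x}{2}.
\]
Multiplying $m$ by $e^{-s}$ and then reflecting it leaves it unchanged. Thus $\int\varphi_{1/2}(s-x)\,m(ds)=e^x\int\varphi_{-1/2}(s+x)\,m(ds)$, which obeys the same bound. Applying \eqref{eq:weights} to $m/(1+o(1))$ gives $\ASN^*_{1/2,\Theta}\ge(3-o(1))N$.

Together with \eqref{eq:ex}, this proves that the constants $2$ and $3$ in Theorem~\ref{th:upper} are best possible.

\section{Conclusion}
\label{sec:conclusion}

Clipping the KL divergence turns Wald's lower bound into a two-sided estimate that holds uniformly over all quantized detection problems with two simple hypotheses. For error probabilities of at most $0.05$, its worst-case factor is exactly three, and exactly two under a single hypothesis. The clipped divergence is therefore also a design criterion for quantizers with a nonasymptotic guarantee. The best constants for larger error probabilities, and for individual priors other than $0$, $\frac12$, and $1$, have not been determined.

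\appendices

\section{Proof of Theorem~\ref{th:lower}}
\label{apx:lower}

The proof rests on the following description of the clipped divergence.

\begin{lemma}
\label{lm:window}
$D_t(Q\Vert Q')$ is the maximum of $\int_I\varphi_{Q,Q'}\,ds$ over all intervals $I$ of length $t$. The maximum is attained by an interval $[-p,q]$ with $p,q\ge0$.
\end{lemma}

\begin{proof}
The profile is continuous and unimodal with mode zero, which gives the second claim. For $p,q\ge0$ with $p+q=t$, termwise integration of \eqref{eq:profile} yields
\begin{equation}
 \int_{-p}^q\varphi_{Q,Q'}\,ds=\sum_y\ \max_{-q\le h\le p}\bigl\{Q(y)h-Q'(y)(e^h-1)\bigr\},
 \label{eq:window}
\end{equation}
the maximizer being $\log(Q(y)/Q'(y))$ clipped to $[-q,p]$. The objective in \eqref{eq:Dt} is unchanged when a constant is added to $h$. Since $\log x\le x-1$, it follows that \eqref{eq:window} is at most $D_t(Q\Vert Q')$.

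Conversely, let $0\le h\le t$ and $q=\log\sum_yQ'(y)e^{h(y)}\in[0,t]$. The function $h-q$ has values in $[-q,t-q]$, and inserting it into the sum in \eqref{eq:window} gives the objective in \eqref{eq:Dt}.
\end{proof}

Integrate \eqref{eq:identity} over an interval of length $t$ that is optimal for $G$. By Lemma~\ref{lm:window}, each summand contributes at most $D_t^\Theta(Q_0\Vert Q_1)$, so that
\[
 D_t(\alpha\Vert\beta)\le E_0[\tau]\,D_t^\Theta(Q_0\Vert Q_1).
\]
Exchanging the hypotheses gives the corresponding bound on $E_1[\tau]$, and the first inequality of the theorem follows.

For the second inequality, the choice $t=a+b$, together with \eqref{eq:dt} and $D_t\le D_\KL$, gives $\ASN^\clip\ge\ASN^\KL$. By Lemma~\ref{lm:window} and \eqref{eq:shape}, $D_t^\Theta\le tD_\TV^\Theta$, while $D_t(\alpha\Vert\beta)/t$ and $D_t(\beta\Vert\alpha)/t$ tend to $\gamma$ as $t\to0$. This gives $\ASN^\clip\ge\ASN^\TV$.

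\section{Proof of Theorem~\ref{th:upper}}
\label{apx:upper}

Fix informative parameters $\theta_0,\theta_1$, let $\sigma=\log((1-\kappa)/\kappa)\in[-\infty,\infty]$, and use the quantization rule
\begin{equation}
 \eta_n=\theta_0\ \text{ if }S_n\le\sigma,\qquad \eta_n=\theta_1\ \text{ if }S_n>\sigma .
 \label{eq:rule}
\end{equation}
Three lemmas are needed. The first provides a test that uses up both error probabilities exactly. For identically distributed observations, existence results of this kind are due to Wijsman \cite{Wijsman}.

\begin{lemma}
\label{lm:exist}
There is a test with quantization rule \eqref{eq:rule}, with finite $E_0[\tau]$ and $E_1[\tau]$, and with error probabilities exactly $\alpha$ and $\beta$, that has the following property. For some $l\in[-b,0]$ and $u\in[0,a]$, almost surely under both hypotheses, $l\le S_n\le u$ for $n<\tau$, $S_\tau\le l$ if $\Hcal_0$ is accepted, and $S_\tau\ge u$ if $\Hcal_1$ is accepted.
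\end{lemma}

\begin{proof}
The variables $S_n$ take values in a countable subset of $[-\infty,\infty]$. Let $\pi$ be a distribution on this set that charges every point, and let $R(\xi)=\inf\{s:\pi([-\infty,s])\ge\xi\}$. With $U$ uniform on $(0,1)$ and independent of the data, define
\[
 T_n=\pi([-\infty,S_n))+U\,\pi(\{S_n\})\in(0,1).
\]
The law of $T_n$ has no atoms, $R$ is nondecreasing, and $R(T_n)=S_n$.

For $0\le\xi\le\xi'\le1$, stop at the first $n\ge0$ with $T_n\notin(\xi,\xi')$. Accept $\Hcal_0$ if $T_n\le\xi$, and $\Hcal_1$ otherwise. Let $A(\xi,\xi')$ and $B(\xi,\xi')$ be the probabilities of stopping with the wrong decision under $\Hcal_0$ and $\Hcal_1$, respectively.

Since there are no atoms, $\Qbb_0[\tau=n,\ \Hcal_1\text{ accepted}]$ is continuous in $(\xi,\xi')$. For $n\ge1$ this event implies $T_n>T_0$, and hence $S_n\ge0$. Its probability is therefore at most $E_0[e^{S_n/2}]\le\varrho^n$, where
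\[
 \varrho=\max_{i\in\{0,1\}}\sum_k\sqrt{Q_{0,\theta_i}(k)Q_{1,\theta_i}(k)}<1 .
\]
Thus $A$ is a uniformly convergent sum of continuous functions. By symmetry, so is $B$.

On the three sides $\xi=0$, $\xi'=1$, and $\xi=\xi'$ of the parameter triangle, we have $B=0$, $A=0$, and $A+B=1$, respectively. Each side is thus mapped into the corresponding side of the triangle $\{A,B\ge0,\ A+B\le1\}$. By linear interpolation within the sides, the boundary map is homotopic to the affine bijection between the two boundaries. It therefore has nonzero winding number around the interior point $(\alpha,\beta)$, so this point is attained by some $(\xi,\xi')$.

Set $l=R(\xi)$ and $u=R(\xi')$. The claims about $S_n$ and $S_\tau$ follow from the monotonicity of $R$. Since $\alpha+\beta<1$, the event $\tau>0$ has positive probability, so that $l\le0\le u$. A change of measure gives
\[
 \beta=E_0[e^{S_\tau};\ \Hcal_0\text{ accepted}]\le e^l(1-\alpha),
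\]
that is, $l\ge-b$. Hence $\Qbb_0[\tau>n]\le\Qbb_0[S_n\ge-b]\le e^{b/2}\varrho^n$, and $E_0[\tau]<\infty$. In the same way, $u\le a$ and $E_1[\tau]<\infty$.

Finally, $U$ is eliminated by defining $\psi_n$ as the conditional probability of $\tau=n$ given $Y_1,\ldots,Y_n$ and $\tau\ge n$, and $\delta_n$ as that of accepting $\Hcal_1$ given $Y_1,\ldots,Y_n$ and $\tau=n$. Since $U$ is independent of the quantized observations, these rules do not depend on the hypothesis.
\end{proof}

From now on, consider this test. Evaluating \eqref{eq:F} for $s\in[l,u]$, and then using the shape of a profile, gives
\begin{equation}
 F=G\ \text{ on }[l,u],\qquad F\le G(l)\ \text{ on }(-\infty,l],\qquad F(s)\le\gamma\min\{1,e^{-s}\}\ \text{ on }\Rbb .
 \label{eq:match}
\end{equation}
Write the ASN as $N_0+N_1$, where $N_0$ counts the samples taken when $S_n\le\sigma$ and $N_1$ counts the others. Only $N_0$ is estimated below. The estimates for $N_1$ follow by exchanging the hypotheses, since they do not depend on how the tie $S_n=\sigma$ is assigned. For $\kappa=1$ we have $N_0=0$, so let $\kappa<1$.

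Let $\nu(\cdot)=E_0\bigl[\sum_{n<\tau}\mathbf 1\{S_n\in\cdot,\ S_n\le\sigma\}\bigr]$ and $v=\min\{\sigma,u\}$. If $v<l$, then $N_0=0$. Otherwise $\nu$ is supported on $[l,v]$, and we set
\[
 I_1=\nu(\Rbb),\qquad I_2=\int e^{x-v}\,\nu(dx)\le I_1 .
\]
As $S_n$ is finite for $n<\tau$, a change of measure gives $N_0=\int(1-\kappa+\kappa e^x)\,\nu(dx)$. Since $v\le\sigma$,
\begin{equation}
 N_0\le(1-\kappa)(I_1+I_2),\qquad\text{and}\qquad N_0=I_1\ \text{ if }\kappa=0 .
 \label{eq:N0}
\end{equation}

Fix $t>0$, and write $\varphi=\varphi_{\theta_0}$ and $D=D_t(Q_{0,\theta_0}\Vert Q_{1,\theta_0})$. By Lemma~\ref{lm:window}, $D=\int_{-p}^q\varphi\,ds$ for some $p,q\ge0$ with $p+q=t$. The function
\[
 c(p)=\frac{p}{1-e^{-p}}=\frac p2+\frac p2\coth\frac p2,\qquad c(0)=1,
\]
is convex and satisfies $1\le c(p)\le1+p$. The second lemma bounds $I_1$ and $I_2$.

\begin{lemma}
\label{lm:occupation}
With $z=\max\{v,0\}$,
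\begin{align}
 DI_1&\le pG(l)+\int_l^vG\,ds+(1-e^{-q})G(v), \label{eq:I1}\\
 DI_2&\le\gamma e^{-z}\bigl[(1+z)c(p)+1-e^{-q}\bigr]. \label{eq:I2}
\end{align}
\end{lemma}

\begin{proof}
Let $f(s)=\int\varphi(s-x)\,\nu(dx)$. Proposition~\ref{prop:identity} gives $f\le F$. Since $\nu$ has no mass above $v$, the function $e^sf(s)$ is nonincreasing for $s\ge v$. As $f(v)\le F(v)=G(v)$,
\begin{equation}
 \int_v^{v+q}f\,ds\le(1-e^{-q})G(v).
 \label{eq:tail}
\end{equation}
For $x\in[l,v]$, the interval $[x-p,x+q]$ lies in $[l-p,v+q]$. Hence $DI_1\le\int_{l-p}^{v+q}f\,ds$, and \eqref{eq:I1} follows from \eqref{eq:match} and \eqref{eq:tail}.

For \eqref{eq:I2}, let $w(s)=c(p)e^{s-v}$ for $s\le v$, $w(s)=1$ for $v<s\le v+q$, and $w(s)=0$ otherwise. Both $\varphi(y)$ and $e^y$ are nondecreasing on $[-p,0]$, so Chebyshev's integral inequality gives
\[
 c(p)\int_{-p}^0e^y\varphi(y)\,dy\ge\int_{-p}^0\varphi(y)\,dy .
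\]
Moreover, $w\ge e^{x-v}$ on $[x,x+q]$ whenever $x\le v$. Together these facts show that $\int\varphi(s-x)w(s)\,ds\ge e^{x-v}D$ for $x\le v$. Integrating against $\nu$ and using \eqref{eq:match} and \eqref{eq:tail},
\[
 DI_2\le\int fw\,ds\le\gamma c(p)\int_{-\infty}^ve^{s-v}\min\{1,e^{-s}\}\,ds+(1-e^{-q})G(v).
\]
The last integral equals $(1+z)e^{-z}$, and $G(v)\le\gamma e^{-z}$.
\end{proof}

The third lemma yields the sharp constants.

\begin{lemma}
\label{lm:sharp}
If $\alpha,\beta\le0.05$ and $t=b$, then $DI_1\le2D_b(\alpha\Vert\beta)$ and $D(I_1+I_2)\le3D_b(\alpha\Vert\beta)$.
\end{lemma}

\begin{proof}
Let $g=1-e^{-b}$. Then $b\ge\log19$, $18/19\le g<1$, $\gamma=(1-\alpha)g$, and $gc(b)=b$.

\emph{Step 1: bound on $I_1$.} On $[-b,0]$ we have $G(s)=(1-\alpha)(1-e^{-b-s})$. With $y=l+b$,
\[
 \frac{pG(l)+\int_l^0G\,ds}{1-\alpha}=p+b+e^{-b}-y-(1+p)e^{-y}\le b-g+p-\log(1+p),
\]
where the inequality results from maximizing over $y$. Also, $\int_l^vG\,ds\le\int_l^0G\,ds+\gamma(1-e^{-z})$ and $G(v)\le\gamma e^{-z}$. Thus \eqref{eq:I1} and $p\le b$ give
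\begin{equation}
 \frac{DI_1}{1-\alpha}\le b+p-\log(1+p)-ge^{-z-q}\le2b-\log(1+b).
 \label{eq:two}
\end{equation}

\emph{Step 2: bound on $I_1+I_2$.} Adding \eqref{eq:I2} to the first inequality in \eqref{eq:two} gives
\[
 \frac{D(I_1+I_2)}{1-\alpha}\le b+p-\log(1+p)+e^{-z}\bigl[(1+z)gc(p)-g(2e^{-q}-1)\bigr].
\]
Bound the convex functions $p-\log(1+p)$ and $gc(p)$ by their chords over $[0,b]$. Since $p=b-q$,
\[
 p-\log(1+p)\le b-\log(1+b)-s_1q,\qquad gc(p)\le b-s_2q,
\]
where $s_1=1-\log(1+b)/b$ and $s_2=1-g/b$. Both slopes are positive and increasing in $b$, and $s_1+s_2>1.21$ at $b=\log19$. Using $e^{-z}\le1\le1+z$, we obtain
\[
 \frac{D(I_1+I_2)}{1-\alpha}\le2b-\log(1+b)+e^{-z}\bigl[(1+z)b-\chi\bigr],\qquad \chi=1.2q+g(2e^{-q}-1).
\]
Minimizing over $q$ gives $\chi\ge1.2\,(1+\log(5g/3))-g$. This expression increases in $g\le1$ and equals $0.8007\ldots$ at $g=18/19$, so that $\chi\ge0.8$. Maximizing over $z$ now gives
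\[
 e^{-z}\bigl[(1+z)b-0.8\bigr]\le be^{-0.8/b}\le b-0.8+0.32/b\le b-0.69 .
\]
Consequently,
\begin{equation}
 \frac{D(I_1+I_2)}{1-\alpha}\le3b-\log(1+b)-0.69 .
 \label{eq:three}
\end{equation}

\emph{Step 3: comparison with $D_b(\alpha\Vert\beta)$.} By \eqref{eq:dt}, $D_b(\alpha\Vert\beta)=(1-\alpha)b-\log(1+(1-\alpha)g)$. Since $\log(1+xg)/x$ decreases in $x$,
\[
 \frac{D_b(\alpha\Vert\beta)}{1-\alpha}\ge b-\zeta(b),\qquad \zeta(b)=\frac{\log(1+0.95(1-e^{-b}))}{0.95}.
\]
In view of \eqref{eq:two} and \eqref{eq:three}, it remains to check that
\[
 2\zeta(b)\le\log(1+b)\qquad\text{and}\qquad3\zeta(b)\le\log(1+b)+0.69 .
\]
Both hold at $b=\log19$, where $\zeta(b)<0.676$ and $\log(1+b)>1.372$. They persist for larger $b$, because $0\le3\zeta'(b)\le3e^{-b}\le1/(1+b)$ there.
\end{proof}

The theorem is now assembled as follows. Given a width $t_0$ for $N_0$ and a width $t_1$ for $N_1$, choose $\theta_0$ and $\theta_1$ so that $D_{t_0}(Q_{0,\theta_0}\Vert Q_{1,\theta_0})$ and $D_{t_1}(Q_{1,\theta_1}\Vert Q_{0,\theta_1})$ approach their suprema over $\Theta$. Since $\ASN^*$ is an infimum, the suprema need not be attained. With $t_0=b$ and $t_1=a$, Lemma~\ref{lm:sharp} and \eqref{eq:N0} give the first row of the table in its stronger form.

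For general $\alpha$ and $\beta$, write $d=D_\KL(\alpha\Vert\beta)=\int G\,ds$. Lemma~\ref{lm:occupation} implies
\[
 DI_1\le d+\gamma t,\qquad DI_2\le\gamma(1+t),
\]
which proves \eqref{eq:additive}.

For the second row, let $d(t)=D_t(\alpha\Vert\beta)$. By \eqref{eq:dt},
\[
 d'(t)=\frac{\bigl((1-\alpha)(1-\beta)-\alpha\beta e^t\bigr)^+}{1-\beta+\beta e^t},\qquad d'(0)=\gamma .
\]
The numerator is log-concave and the denominator is log-convex, so $d'$ is log-concave. Hence $\gamma\,d'(t+y)\le d'(t)d'(y)$ for $t,y\ge0$. Integrating over $y$ gives $\gamma(d-d(t))\le d\cdot d'(t)$, and therefore $d-d(t)\le de^{-\gamma t/d}$. At $t=d/\gamma$ it follows that
\[
 DI_2\le DI_1\le2d\le\frac{2e}{e-1}\,D_t(\alpha\Vert\beta).
\]
Inserting this into \eqref{eq:N0}, and doing the same for $N_1$, gives the second row.

\section{Proof of Theorem~\ref{th:bayes}}
\label{apx:bayes}

A test satisfies every pair of positive constraints at or above its own error probabilities. Hence
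\[
 J^*_{\kappa,\Theta}(\bm\lambda)=\inf_{\alpha,\beta>0}\bigl\{\ASN^*_{\kappa,\Theta}(\alpha,\beta)+\lambda_0\alpha+\lambda_1\beta\bigr\}.
\]
By Theorems~\ref{th:lower} and~\ref{th:upper}, $\ASN^\clip\le\ASN^*\le6.33\ASN^\clip$ if $\alpha+\beta<1$, and all three terms vanish otherwise. This proves both inequalities.

The bound in \cite{FSP} is the minimum of $\ASN^\KL+\lambda_0\alpha+\lambda_1\beta$ over $[0,1]^2$. For $\alpha+\beta<1$, Theorem~\ref{th:lower} gives $\ASN^\clip\ge\ASN^\KL$. Any other pair can be scaled down to $\alpha+\beta=1$, where $\ASN^\KL$ vanishes. The last claim follows.

\section*{Acknowledgment}
The argument for \eqref{eq:I1} is modeled on an estimate from renewal theory. Erickson \cite{Erickson} showed that a truncated mean determines the renewal function of a random walk with nonnegative increments to within a factor of two.

\end{document}
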